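# The Sharp Slope-Margin Exponent of Certified Multi-Fidelity Optimization in the Euclidean Norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** A certified multi-fidelity algorithm maximizes an $L$-Lipschitz function $f$ from evaluations of chosen accuracy and cost, and must bound its own error. De Montbrun and Gerchinovitz gave upper and lower bounds on the optimal cost that differ by a logarithm and a factor $(1-\mathrm{Lip}(f)/L)^d$. Zhao recently showed that the right exponent for the sup norm on the cube is $d-1$. We determine the exponent for the Euclidean norm on the cube: it is $d-3/2$ for $d=2,3$ and $d-2$ for $d\ge4$. Our lower bound holds for every cost function and covers the boundary case $L=\mathrm{Lip}(f)$. For a fixed cost $\alpha^{-p}$, we then study the exponent of the best competitive ratio among certified algorithms. It is independent of $p$ if and only if $d\le5$, and it equals $d-\Theta(\sqrt d)$ in high dimension.

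## 1. Introduction

In multi-fidelity zeroth-order optimization, a learner maximizes an unknown function $f$ through approximate evaluations. An evaluation with error at most $\alpha$ costs $c(\alpha)$, so the learner must decide both where to look and how carefully. A *certified* learner also reports a guaranteed bound on its optimization error, using a known bound $L$ on the Lipschitz constant $\mathrm{Lip}(f)$.

De Montbrun and Gerchinovitz [3] related the cost of certifying a given $f$ to a weighted sum $S$ of packing numbers. Their algorithm c.MF-DOO pays about $S$. Every certified algorithm pays at least about $(1-\mathrm{Lip}(f)/L)^dS$, up to a logarithm. They leave open what happens when $L=\mathrm{Lip}(f)$.

**The slope margin.** Some loss is unavoidable when the margin $1-\mathrm{Lip}(f)/L$ is small. One evaluation at the bottom of a steep valley rules out a large ball, whose boundary may consist entirely of maximizers. This suggests the exponent $d-1$, which Zhao [9] proved to be exact for the sup norm, whose balls tile space.

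Euclidean balls do not tile, and a certificate must also cover the far side of that boundary. A sphere or a hyperplane of maximizers then gives only the exponent $(d-1)/2$. We show that this is the worst case only in the plane, and we find the true exponent in every dimension.

### 1.1. Setting

Let $d\ge2$, and equip $\mathcal X=[0,1]^d$ with the Euclidean norm $|\cdot|$. We take $L=1$, which amounts to rescaling $f$, $\varepsilon$ and the argument of $c$. The cost $c:(0,\infty)\to[0,\infty)$ is non-increasing.

The protocol is that of [3]. At round $t$, a deterministic algorithm $A$ chooses $x_t\in\mathcal X$ and $\alpha_t>0$, and pays $c(\alpha_t)$. An environment $E$ returns a value $y_t$ with $|y_t-f(x_t)|\le\alpha_t$. The algorithm then outputs a point $x_t^*$ and a certificate $\xi_t$. It is *certified* if $\xi_t\ge\max f-f(x_t^*)$ for every round, every $1$-Lipschitz $f$ and every environment.

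Let $\sigma(A,E,\varepsilon)$ be the total cost paid until $\xi_t\le\varepsilon$ for the first time. The optimal cost for $f$ is
$$V(f,\varepsilon)=\inf_{A\text{ certified}}\ \sup_{E}\ \sigma(A,E,\varepsilon).$$

Throughout, $\varepsilon_0=\sqrt d$ and $0<\varepsilon<\varepsilon_0/2$. Put $m_\varepsilon=\lceil\log_2(\varepsilon_0/\varepsilon)\rceil$, $\varepsilon_k=2^{-k}\varepsilon_0$ for $k<m_\varepsilon$, and $\varepsilon_{m_\varepsilon}=\varepsilon$. With $\Delta=\max f-f$ and $\mathcal N$ the packing number, define
$$S_\beta(f,\varepsilon)=\mathcal N(\{\Delta\le\varepsilon\},\varepsilon)\,c(\beta\varepsilon)+\sum_{k=1}^{m_\varepsilon}\mathcal N(\{\varepsilon_k<\Delta\le\varepsilon_{k-1}\},\varepsilon_k)\,c(\beta\varepsilon_k).$$
The main results of [3], for dyadic cells, are
$$\sup_E\sigma(\text{c.MF-DOO},E,\varepsilon)\le C_d\,S_{1/6}(f,\varepsilon)+c(\sqrt d),\qquad V(f,\varepsilon)\ge\frac{(1-\mathrm{Lip}(f))^d}{65^d(1+m_\varepsilon)}\,S_{16}(f,\varepsilon).\tag{1.1}$$
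We also use the bound $V(f,\varepsilon)\ge c(\varepsilon)$ from [3, Section 3].

### 1.2. Main contributions and outline of the paper

Set
$$\kappa_d=\begin{cases}d-3/2&\text{if }d\in\{2,3\},\\ d-2&\text{if }d\ge4,\end{cases}\qquad\qquad\eta=\max\{1-\mathrm{Lip}(f),\ \varepsilon/\varepsilon_0\}.$$

- In Section 2 we prove that $V\ge a_d\,\eta^{\kappa_d}\ln^{-4}(2/\eta)\,S_{16}$ for every cost and every $1$-Lipschitz $f$.
- In Section 3 we construct examples showing that $\kappa_d$ cannot be lowered in any dimension.
- In Section 4 we fix $c(\alpha)=\alpha^{-p}$ and study the exponent of the optimal competitive ratio. It equals $\kappa_d$ for $d\le5$. For $d\ge6$ it is strictly smaller and tends to $\kappa_d$ as $p\to\infty$. For fixed $p$ it is $d-\Theta(\sqrt d)$.

We do not optimize the logarithms or the constants. For $d\ge6$ and a fixed $p$, we do not determine the exponent exactly.

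### 1.3. Related works

**Certified optimization.** Certification by covering with balls goes back to Evtushenko [5]. Hansen, Jaumard and Lu [6] analyzed optimal certificates in dimension one. Bachoc, Cesari and Gerchinovitz [2] proved the single-fidelity version of (1.1). They also observed that the norm on its unit ball can be certified with two evaluations.

The closest result is Zhao's [9, Theorems 3 and 5]. For exact evaluations and the sup norm on the cube, it removes $1+m_\varepsilon$ from (1.1), lowers the exponent to $d-1$, and shows that this is optimal. That paper also discusses other norms and the multi-fidelity model. Its argument bounds the contribution of each query separately. A single Euclidean ball can account for $\eta^{1-d}$ packing points, so going below $d-1$ requires the interaction between balls. Like the examples of [2, 9], ours are distance functions.

**Unions of balls.** Our first family of examples is related to the Lenz configuration and to the linked circles of Edelsbrunner and Pach [4]. Those authors maximize Betti numbers of unions of balls, whereas we bound the size of the barely covered set. We use the classical cone criterion for Lipschitz graphs [7]. In Section 4 we pair a convex cap with a polar set, an idea used in polytope approximation [1].

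### 1.4. Notation

The packing number $\mathcal N(T,r)$ is the largest number of points of $T$ at mutual distances greater than $r$. It is comparable to the covering number, and changing $r$ by a constant factor changes it by at most a constant factor.

Balls are closed, and $Z^{+t}$ is the closed $t$-neighborhood of $Z$. We write $\hat q=q/|q|$, and $|v_1\wedge\dots\wedge v_k|$ for the $k$-volume of a parallelepiped. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $d$, and also on $p$ when $c(\alpha)=\alpha^{-p}$.

A family of balls $B(x_i,r_i)$ is *$s$-shallow on $Z$* if $|z-x_i|\ge r_i-s$ for all $z\in Z$ and all $i$.

Finally, let $Z_h=\{x\in\mathcal X:\Delta(x)\le2h\}$. Since $\varepsilon_{k-1}\le2\varepsilon_k$,
$$S_{16}(f,\varepsilon)\le2\sum_{h\in\{\varepsilon_1,\dots,\varepsilon_{m_\varepsilon}\}}\mathcal N(Z_h,h)\,c(16h).\tag{1.2}$$
We call these values of $h$ the *levels*.

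## 2. An Improved Lower Bound

**Theorem 2.1.** *There is $a_d>0$ such that, for every non-increasing cost, every $1$-Lipschitz $f:[0,1]^d\to\mathbb R$ and every $\varepsilon\in(0,\varepsilon_0/2)$,*
$$V(f,\varepsilon)\ \ge\ a_d\,\frac{\eta^{\kappa_d}}{\ln^4(2/\eta)}\,S_{16}(f,\varepsilon).$$

Two remarks precede the proof.

**The boundary case.** For a fixed positive margin, the prefactor stays bounded below as $\varepsilon\to0$. When $\mathrm{Lip}(f)=1$, the lower bound in (1.1) vanishes, while ours is $\varepsilon^{\kappa_d}S_{16}$ up to logarithms.

**The role of the domain.** We use the cube only to reflect across its facets. Some condition on the boundary is necessary, since the example of [2] has exponent $d-1$ on the Euclidean ball.

The proof has two ingredients. The first is a multi-fidelity form of the known covering criterion.

**Lemma 2.2.** *Let $u=\Delta+\varepsilon$ and $W>V(f,\varepsilon)$. There are finitely many balls $B(x_t,r_t)$, centered in $\mathcal X$ and covering $\mathcal X$, and numbers $\alpha_t\ge0$, such that*
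$$r_t+\alpha_t=u(x_t),\qquad\sum_tc(\max\{\alpha_t,\varepsilon\})\le2W.$$

*Proof.* Take a certified algorithm with worst-case cost below $W$, and answer its queries exactly. Let $n$ be the first round with $\xi_n\le\varepsilon$. Put $x_0=x_n^*$, $\alpha_0=0$, and
$$g(x)=\min_{0\le t\le n}\{f(x_t)+\alpha_t+|x-x_t|\}.$$
This function is $1$-Lipschitz, and $f(x_t)\le g(x_t)\le f(x_t)+\alpha_t$. The same answers are therefore legal for $g$, so $\max g\le g(x_0)+\varepsilon\le\max f+\varepsilon$. Hence the balls of radii $u(x_t)-\alpha_t$ cover $\mathcal X$, and we discard those of negative radius. The index $t=0$ contributes $c(\varepsilon)\le W$ to the cost. ∎

Extend $u$ to $\mathbb R^d$ by repeated reflection across the facets of $\mathcal X$, which preserves its Lipschitz constant. Reflect the balls as well. We only need to cover points within distance $O(1)$ of $\mathcal X$, so $O(1)$ copies of each ball suffice.

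Every copy satisfies $u(y)\ge\alpha_t+r_t-\mathrm{Lip}(f)|y-x_t|$ for all $y$. Also $r_t\le2\varepsilon_0$ and $u\ge\varepsilon$. It follows that
$$|y-x_t|\ge r_t-u(y)\ \text{ for all }y,\qquad\alpha_t\le u(y)\ \text{ and }\ r_t\le\frac{2u(y)}{\eta}\ \text{ for }y\in B(x_t,r_t).\tag{2.1}$$

The second ingredient is geometric, and is the core of the paper.

**Proposition 2.3.** *Let $0<s\le1/2$. Suppose that $N$ balls of radii at most $1$ are $s$-shallow on $Z\subset\mathbb R^d$ and cover $Z^{+3s}$. Then*
$$\mathcal N(Z,s)\lesssim N\,s^{-\kappa_d}\ln^3(1/s).$$

*Proof of Theorem 2.1.* Fix a level $h$. Tile space by cubes of diameter $h$, and keep the tiles that meet $Z_h^{+12h}$. We have $u\le3h$ on $Z_h$ and $u\le16h$ on these tiles. By (2.1), every ball meeting a kept tile has $\alpha_t\le16h$ and $r_t\le32h/\eta$. Let $I_h$ index those balls.

We build a new family. Enlarge by $h$ each ball of $I_h$ with $r_t\ge h$, so that it contains every tile it met. Each remaining tile is covered by balls of radius less than $h$. By volume, there are $O\big(\sum_{t\in I_h,\,r_t<h}(r_t/h)^d\big)$ such tiles. Add one ball of radius $h$ around each of them.

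The new family covers $Z_h^{+12h}$, is $4h$-shallow on $Z_h$, and has radii at most $33h/\eta$. After rescaling, Proposition 2.3 applies with $s=4\eta/33$. Since $c(16h)\le c(\max\{\alpha_t,\varepsilon\})$ for $t\in I_h$, we obtain
$$\mathcal N(Z_h,h)\,c(16h)\lesssim\eta^{-\kappa_d}\ln^3(2/\eta)\sum_{t\in I_h}\min\{1,(r_t/h)^d\}\,c(\max\{\alpha_t,\varepsilon\}).$$
For each $t$, the sum of $\min\{1,(r_t/h)^d\}$ over the levels $h\ge\eta r_t/32$ is $O(\ln(2/\eta))$. Sum over $h$, use (1.2), and let $W$ decrease to $V(f,\varepsilon)$. ∎

In the next proof, each point of $Z$ is attached to two balls with different normals. The hardest points are those where the two balls are nearly tangent. We show that the contact sets of two such balls are nearly orthogonal, so one of them has dimension at most $\lfloor(d-1)/2\rfloor$.

*Proof of Proposition 2.3.* Fix $\delta>0$ small in terms of $d$, and then $M$ large in terms of $\delta$. Discard balls of radius zero, and put
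$$\varphi_i(x)=\frac{|x-x_i|^2-r_i^2}{2r_i},\qquad g_i(x)=\frac{x-x_i}{r_i}.$$
Then $\varphi_i(x)\ge|x-x_i|-r_i$, so $\varphi_i\ge-s$ on $Z$. We will repeatedly use
$$\varphi_i(x+q)=\varphi_i(x)+g_i(x)\cdot q+\frac{|q|^2}{2r_i}.\tag{2.2}$$

**Step 1: labels and types.** The points of $Z$ within $3s$ of a ball of radius at most $Ms$ have $s$-packing number $O(N)$. We set them aside.

For any other $z\in Z$, choose a ball $a$ containing $z$, and let $n=g_a(z)/|g_a(z)|$. Choose a ball $b$ containing $z+3sn$. By (2.2), $0\ge-s+3s\,g_b(z)\cdot n$, so $g_b(z)\cdot n\le1/3$. Both radii exceed $Ms$, and $z$ is within $3s$ of both spheres. Hence, for $i\in\{a,b\}$,
$$-s\le\varphi_i(z)\le4s,\qquad\big||g_i(z)|-1\big|\le3s/r_i,\qquad|g_a(z)-g_b(z)|\ge1/2.\tag{2.3}$$
Call $a$ and $b$ the *labels* of $z$. Replacing each ball by $O(1)$ identical copies, we may assume that the points with label $i$ form a set of diameter at most $\delta r_i$.

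Let $w(z)=g_a(z)+g_b(z)$. The *type* of $z$ is the pair $(r,\theta)$ of powers of two defined by
$$r\le\min\{r_a,r_b\}<2r,\qquad\theta/2<\max\{|w(z)|,\sqrt{s/r}\}\le\theta.$$
We have $Ms/2<r\le1$ and $\sqrt s\le\theta\le4$, so there are $O(\ln^2(1/s))$ types.

Fix a type and put $\ell=\theta r$. Note that $s\le\theta\ell$, $sr\le\ell^2$ and $5s\le\delta\ell$. Let $Y$ be the set of points of this type, and $Y_i\subset Y$ those having $i$ as a label.

Take $z_0,z,z'\in Y_i$ and $q=z'-z$. The vector $g_i$ varies by at most $\delta$ on $Y_i$, so (2.2) and (2.3) give
$$|g_i(z_0)\cdot q|\le5s+2\delta|q|.\tag{2.4}$$
Adding (2.2) for the two labels of $z$, and using $\varphi_a(z'),\varphi_b(z')\ge-s$, gives
$$w(z)\cdot q\ge-10s-|q|^2/r.\tag{2.5}$$

**Step 2: a local bound.** We claim that every $T\subset Y_i$ of diameter $O(\ell)$ satisfies
$$\mathcal N(T,s)\lesssim(\ell/s)^{d-2}/\theta.\tag{2.6}$$
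Splitting $T$ into $O(1)$ pieces, we may assume that its diameter is at most $\delta\ell$ and that $w/\theta$ varies by at most $\delta$ on it. Fix $z_0\in T$, and put $g=g_i(z_0)$ and $v=w(z_0)/\theta$. Applying (2.5) in both orders yields
$$|v\cdot q|\le10s/\theta+2\delta|q|\qquad(q\in T-T).$$

We first show that $\mathcal N(T,s/\theta)\lesssim(\theta\ell/s)^{d-2}$. If $\theta<2\sqrt{s/r}$, then $\ell<4s/\theta$ and this is immediate.

Otherwise $|w|>\theta/2\ge\sqrt{s/r}$ on $Y$. Let $n_a,n_b$ be the normalizations of $g_a,g_b$ at a point of $Y$. By (2.3),
$$|w-n_a-n_b|\le6s/r\le6\sqrt{2/M}\,|w|.$$
Moreover $|n_i\wedge(n_a+n_b)|=\tfrac12|n_a+n_b|\,|n_a-n_b|$ for $i\in\{a,b\}$. For large $M$, these facts and (2.3) give
$$|g_a\wedge g_b|=|g_i\wedge w|\ge|w|/5\ge\theta/10.\tag{2.7}$$
Thus $|g\wedge v|\ge1/10$, and Lemma B.1(b) for the vectors $g,v$ gives the asserted bound.

By (2.4) and Lemma B.1(b) for $g$ alone, a subset of $T$ of diameter $O(s/\theta)$ has $s$-packing number $O(\theta^{1-d})$. Multiplying the two bounds proves (2.6).

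**Step 3: near-orthogonality.** Let $z,z'\in Y_i$ have other labels $j,j'$, with $r_j\le r_{j'}$. Let $y\in Y_j$, and put $q=z'-z$ and $e=y-z$. We claim that
$$|q|\ge\ell\quad\Longrightarrow\quad e\cdot q\le33|q|^2+4\ell|e|.\tag{2.8}$$
Put $\mu=1/r_i+1/r_{j'}$. Then $1/(2r)<\mu\le1/r_i+1/r_j$. Expanding at $z$ and at $z'$, respectively,
$$(\varphi_i+\varphi_j)(y)\ge-2s-\theta|e|+\tfrac\mu2|e|^2,$$
$$(\varphi_i+\varphi_{j'})(y)\le8s+\theta(|e|+|q|)+\tfrac\mu2|e-q|^2.$$
On the other hand, $\varphi_{j'}(y)-\varphi_j(y)\ge-5s$ because $y\in Y_j$. Subtracting and dividing by $\mu$ gives
$$e\cdot q\le\tfrac12|q|^2+2r\big(15s+2\theta|e|+\theta|q|\big)\le\tfrac12|q|^2+30\ell^2+4\ell|e|+2\ell|q|,$$
which proves (2.8).

**Step 4: assigning each point to one label.** Let $m=\lfloor(d-1)/2\rfloor$. We assign each $z\in Y$ to one of its labels so that the set assigned to any label has $\ell$-packing number $O(\ell^{-m}\ln(1/s))$.

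If $\theta>\delta$, assign $z$ to its smaller ball, whose radius is $O(\ell)$. This suffices, so assume from now on that $\theta\le\delta$.

Fix a finite $\delta$-net $\Omega=-\Omega$ of the unit sphere. For $z\in Y_i$ and $\rho\in\{\ell,2\ell,4\ell,\dots\}$, let
$$\Omega_i(z,\rho)=\big\{\omega\in\Omega:\ |\widehat{y-z}-\omega|\le\delta\text{ for some }y\in Y_i\text{ with }|y-z|\ge\rho\big\}.$$
Call a set $\Omega'\subset\Omega$ *narrow* if $\Omega'\cap(-\Omega')$ lies within distance $1/2$ of some $m$-dimensional linear subspace. Let $\rho_i(z)$ be the least $\rho$ for which $\Omega_i(z,\rho)$ is narrow. Since $Y_i$ has diameter at most $\delta$, this number exists, is at most $1$, and takes $O(\ln(1/s))$ values. Assign $z$ to a label $i$ that minimizes $\rho_i(z)$.

Fix $i$, and partition the points assigned to $i$ according to:

- the value $\rho=\rho_i(z)$;
- the set $\Omega_i(z,\rho)$;
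- if $\rho>\ell$, the set $\Omega_j(z,\rho/2)$, where $j$ is the other label of $z$.

There are $O(\ln(1/s))$ classes. It remains to prove $\mathcal N(T,\ell)\lesssim\ell^{-m}$ for each class $T$.

*Scales above $\rho$.* Let $z,z'\in T$, with $q=z'-z$ and $|q|\ge\rho$. Take $\omega\in\Omega$ within $\delta$ of $\hat q$. Then $\omega\in\Omega_i(z,\rho)$ and $-\omega\in\Omega_i(z',\rho)$, and these two sets are equal and narrow. So $\hat q$ is within $1/2+\delta$ of an $m$-dimensional subspace that depends only on $T$. Lemma B.1(a) gives $\mathcal N(T,\rho)\lesssim\rho^{-m}$. If $\rho=\ell$, we are done.

*Scales below $\rho$.* Let $\rho>\ell$. By the assignment rule, the common set $\Omega'=\Omega_j(z,\rho/2)$ is not narrow. We can therefore choose successively $\omega_0,\dots,\omega_m\in\Omega'\cap(-\Omega')$, each at distance greater than $1/2$ from the span of its predecessors.

Fix $z_0\in T$, with other label $j_0$, and put $g=g_i(z_0)$. By (2.4) for $j_0$, we have $|g_{j_0}(z_0)\cdot\hat e|\le3\delta$ whenever $z_0+e\in Y_{j_0}$ and $|e|\ge\ell$. Since $|g+g_{j_0}(z_0)|\le\delta$, it follows that $|g\cdot\omega_k|\le6\delta$ for every $k$. For small $\delta$ this gives
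$$|g\wedge\omega_0\wedge\dots\wedge\omega_m|\ge2^{-m-2}.$$

Now let $z,z'\in T$, and suppose that $q=z'-z$ satisfies $\ell/\delta\le|q|\le\delta\rho$. Exchanging the points if necessary, assume that their other labels satisfy $r_j\le r_{j'}$. For each direction $\pm\omega_k$, there is $y\in Y_j$ such that $e=y-z$ has length at least $\rho/2$ and $\hat e$ is within $\delta$ of that direction. By (2.8), $\hat e\cdot\hat q\le70\delta$. Using both signs, $|\omega_k\cdot\hat q|\le71\delta$.

Together with (2.4), this shows that on any $T'\subset T$ of diameter at most $\delta\rho$,
$$|v\cdot q|\le\ell/\delta+71\delta|q|\qquad\text{for all }q\in T'-T'\text{ and }v\in\{g,\omega_0,\dots,\omega_m\}.$$
Lemma B.1(b) yields $\mathcal N(T',\ell)\lesssim(\rho/\ell)^{d-m-2}\le(\rho/\ell)^m$. Since $O(\rho^{-m})$ such sets cover $T$, we get $\mathcal N(T,\ell)\lesssim\ell^{-m}$.

**Step 5: conclusion.** Combining Steps 2 and 4, and using $d-2-m=\lfloor d/2\rfloor-1$,
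$$\mathcal N(Y,s)\lesssim N\ln(1/s)\;s^{2-d}\;\frac{\ell^{\lfloor d/2\rfloor-1}}{\theta}.\tag{2.9}$$
For $d\le3$, the last fraction is $1/\theta\le s^{-1/2}$. For $d\ge4$, it is $O(\ell/\theta)=O(r)=O(1)$. Summing over types finishes the proof. ∎

## 3. Matching Examples

**Theorem 3.1.** *Let $c(\alpha)=\alpha^{-p}$ with $p\ge0$. Let $\kappa$ be either*

(a) *$d+1-j-\frac12\lfloor d/j\rfloor$, for an integer $2\le j\le d$; or*

(b) *$(d-2)\,p/(p+d)$, provided $p\ge d$.*

*For every small $s>0$, there are a function $f$ with $\mathrm{Lip}(f)=1-s$ and a target $\varepsilon\asymp s$ such that*
$$V(f,\varepsilon)\lesssim s^\kappa S_{16}(f,\varepsilon).$$
*For each such $s$, the inequality also holds for pairs $(f,\varepsilon)$ with $\mathrm{Lip}(f)=1-s$ and $\varepsilon$ arbitrarily small.*

**Sharpness of Theorem 2.1.** In these examples $\eta\asymp s$. For $d=2,3,4,5$, part (a) with $j=2$ gives $1/2,\ 3/2,\ 2,\ 3$, which is $\kappa_d$. For $d\ge6$, part (b) approaches $d-2$ as $p\to\infty$. Hence no exponent below $\kappa_d$ is valid for all costs, even with a cost-dependent constant.

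**The three-dimensional example.** For $d=3$ and $j=2$, the maximizers form a piece of a stereographic image of the Clifford torus, that is, of a Dupin cyclide. Two one-parameter families of balls touch it along circles, one family on each side. Thus $s^{-1/2}$ queries suffice for a surface whose packing number is $s^{-2}$.

We use the algorithm that performs a prescribed list of queries, recommends a point maximizing $y_i-\alpha_i$, and outputs
$$\xi_t=\max_{x\in\mathcal X}\min_{i\le t}\{y_i+\alpha_i+|x-x_i|\}-\max_{i\le t}\{y_i-\alpha_i\}.\tag{3.1}$$
It is certified, whatever the list.

**Lemma 3.2.** *Let $Z\subset\mathcal X$ be nonempty and compact, and let $(x_i,\alpha_i)$ be a finite list of queries. Suppose that every $x\in\mathcal X$ satisfies, for some $i$,*
$$|x-x_i|+2\alpha_i\le\mathrm{dist}(x_i,Z)+C_0s.\tag{3.2}$$
*Put $f=-(1-s)\,\mathrm{dist}(\cdot,Z)$ and $\varepsilon=(C_0+\sqrt d+2)s$. Then*
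$$V(f,\varepsilon)\le c(s)+\sum_ic(\alpha_i),\qquad S_{16}(f,\varepsilon)\ge\mathcal N(Z,\varepsilon)\,c(16\varepsilon).$$

*Proof.* Perform the listed queries, and query one point of $Z$ with accuracy $s$. Since $y_i+\alpha_i\le f(x_i)+2\alpha_i$, the first term of (3.1) is at most $(C_0+\sqrt d)s$. The maximum subtracted from it is at least $-2s$. The bound on $S_{16}$ comes from its first term. ∎

*Proof of Theorem 3.1.* We verify (3.2) in a centered cube of fixed size. A homothety onto $\mathcal X$ changes lengths and costs only by constant factors.

**(a)** Decompose $\mathbb R^{d+1}$ into orthogonal subspaces $H_1,\dots,H_j$ of dimensions between $1$ and $\lfloor d/j\rfloor+1$. Write $y_l$ for the component of $y$ in $H_l$, and put $b=j^{-1/2}$. The set
$$\mathbb T=\{y:\ |y_l|=b\text{ for all }l\}$$
is a submanifold of the unit sphere, of dimension $d+1-j$. Fix $o\in\mathbb T$, identify $\mathbb R^d$ with $o^\perp$, and consider the inverse stereographic projection
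$$\Psi(x)=\frac{2x+(1-|x|^2)\,o}{1+|x|^2}.$$
Choose $r_0\in(0,1]$ such that $\Psi(x)_l\cdot o>0$ for all $l$ whenever $|x|\le r_0$. Let $Z=\Psi^{-1}(\mathbb T)\cap B(0,r_0/2)$. Then $\mathcal N(Z,s)\gtrsim s^{-(d+1-j)}$.

For a unit vector $e\in H_l$ with $e\cdot o\ge0$, define
$$k_e=b+e\cdot o,\qquad x_e=\frac{e-(e\cdot o)o}{k_e},\qquad r_e=\frac{\sqrt{1-b^2}}{k_e}.$$
Then $|x_e|\le\sqrt j$ and $r_e\asymp1$. Expanding both sides verifies the identity
$$(1+|x|^2)\big(b-e\cdot\Psi(x)\big)=k_e\big(|x-x_e|^2-r_e^2\big).\tag{3.3}$$
On $\mathbb T$ we have $e\cdot y\le b$. Hence $\mathrm{dist}(x_e,Z)\ge r_e$.

Work in the cube $[-\sqrt j,\sqrt j]^d$. For each $l$, query $x_e$ for all $e$ in a $\sqrt s$-net of the half-sphere $\{e\in H_l:|e|=1,\ e\cdot o\ge0\}$. This takes $O(s^{-\lfloor d/j\rfloor/2})$ queries.

If $|x|\le r_0$, some component satisfies $|\Psi(x)_l|\ge b$. A net point $e$ within $\sqrt s$ of its direction has $e\cdot\Psi(x)\ge b(1-s/2)$. By (3.3), $|x-x_e|\le r_e+O(s)$.

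To cover the part of the cube where $|x|\ge r_0$, query an $(r_0/2)$-net of that part. It has $O(1)$ points, each at distance at least $r_0/2$ from $Z$. With all accuracies equal to $s$, condition (3.2) holds, and Lemma 3.2 proves (a).

**(b)** Put $t=s^{p/(p+d)}$ and $\theta=s/t$, so that $t\le\theta$. In $[-1,1]^d$, write $x=(x',x_d)$ and let
$$Z=\{x:\ x_d=0,\ |x'|=\theta\}.$$
Then $\mathcal N(Z,\varepsilon)\gtrsim(\theta/s)^{d-2}=t^{2-d}$ for $\varepsilon\asymp s$.

Query the two points $(0,\pm1)$ with accuracy $s$. Their distance to $Z$ is $\sqrt{1+\theta^2}$. If $\mathrm{dist}(x,Z)\le t$, then $|x'|^2\le(\theta+t)^2\le\theta^2+3s$. The nearer of the two query points is then within $\sqrt{1+\theta^2+3s}$ of $x$, so (3.2) holds at $x$.

For the other points, query a $(t/2)$-net of $\{x:\mathrm{dist}(x,Z)\ge t\}$ with accuracy $t/4$. The total cost is $O(s^{-p}+t^{-d-p})=O(s^{-p})$. Lemma 3.2 proves (b).

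**Smaller targets.** Extend $f$ by reflection, and replace $(f,\varepsilon)$ by $(f(n\,\cdot)/n,\ \varepsilon/n)$ for an integer $n$. The Lipschitz constant is unchanged. Repeat the rescaled queries in each of the $n^d$ subcubes. Both bounds of Lemma 3.2 are multiplied by $n^{d+p}$, up to constants. ∎

## 4. Special Case: Polynomial Costs

We now fix $c(\alpha)=\alpha^{-p}$. The value $p=0$ corresponds to the single-fidelity problem. Let $\kappa(d,p)$ be the infimum of the $\kappa\ge0$ such that, for some constant $C$,
$$S_{16}(f,\varepsilon)\le C\,\varepsilon^{-\kappa}\,V(f,\varepsilon)\qquad\text{for all $1$-Lipschitz $f$ and all $\varepsilon$.}$$

**Theorem 4.1.** *For every $p\ge0$, the following hold.*

(i) *If $d\le5$, then $\kappa(d,p)=\kappa_d$.*

(ii) *If $d\ge6$, then*
$$\frac1{175\,d(d+p)}\ \le\ d-2-\kappa(d,p)\ \le\ \frac{2d^2}{d+p}.$$

(iii) *For every $d\ge2$,*
$$d-\sqrt{2d}\ \le\ \kappa(d,p)\ \le\ d-\sqrt d+\frac{p+3}2.$$

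**Single versus multiple fidelities.** Up to dimension five, the cost does not affect the exponent. From dimension six on it does, and the gap to $d-2$ closes at rate $1/p$.

**Competitive ratios.** The next statement, proved in Appendix A, shows that $\kappa(d,p)$ belongs to the problem and not just to the quantity $S_{16}$.

**Proposition 4.2.** *For every $\kappa>\kappa(d,p)$, c.MF-DOO satisfies $\sup_E\sigma(\text{c.MF-DOO},E,\varepsilon)\le C\varepsilon^{-\kappa}V(f,\varepsilon)$ for some $C$ and all $f,\varepsilon$. No certified algorithm has this property with $0\le\kappa<\kappa(d,p)$.*

*Proof of Theorem 4.1.* Theorem 2.1 gives $\kappa(d,p)\le\kappa_d$. Theorem 3.1 then gives (i) and the right inequality in (ii), which is trivial when $p<d$. For $d\ge3$, it also gives the left inequality in (iii), by taking $j=\lceil\sqrt{d/2}\rceil$. That inequality is trivial for $d=2$. It remains to prove two upper bounds on $\kappa(d,p)$.

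**Reduction to one level.** Write $V=V(f,\varepsilon)$. Fix a level $h$, take the reflected balls of Lemma 2.2 with $W=2V$, and divide all lengths by $6\varepsilon_0$. Let $Z$ be the image of $Z_h$, and put $s=h/(2\varepsilon_0)\le1/4$.

The balls lie in a fixed bounded set, have radii at most $1$, and are $s$-shallow on $Z$. For $s\le D\lesssim1$, (2.1) shows that a ball meeting $Z^{+D}$ has cost $\gtrsim D^{-p}$. So $Z^{+D}$ is covered by
$$N(D)\lesssim D^pV\tag{4.1}$$
of the balls. By (1.2), a uniform estimate $s^{-p}\mathcal N(Z,s)\lesssim s^{-\kappa}V$ with $\kappa\ge0$ implies $\kappa(d,p)\le\kappa$.

Put $\pi_i(x)=|x-x_i|^2-r_i^2$. Then $\pi_i\ge-2s$ on $Z$ and $\pi_i\ge-4s$ on $Z^{+s}$.

The left inequality in (ii) is proved in Appendix A. Here we prove the right inequality in (iii). Let $N=\max\{2,N(7\sqrt s)\}\lesssim s^{p/2}V$ and $\gamma=\sqrt d-3/2$. Since $\mathcal N(Z,s)\lesssim s^{-d}\,\mathrm{vol}(Z^{+s})$, it suffices to show that
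$$\mathrm{vol}(Z^{+s})\lesssim Ns^\gamma.\tag{4.2}$$

**A sequence of balls for each tile.** Tile space by cubes $Q$ of diameter $\sqrt s$, and put $K_Q=\mathrm{conv}(Z^{+s}\cap Q)$. Ignore those of zero volume. For a convex combination $y=\sum t_ny_n$,
$$\pi_i(y)=\sum t_n\pi_i(y_n)-\sum t_n|y_n-y|^2,$$
so $\pi_i\ge-5s$ on every $K_Q$. Let $z$ be the centroid of $K_Q$. Then $B(z,5\sqrt s)\subset Z^{+7\sqrt s}$, and the Minkowski–Radon inclusion [8] gives $-(K_Q-z)\subset d\,(K_Q-z)$.

We choose balls successively, and number them $1,2,\dots$. The first contains $z$. Given the first $l$, let $F_l$ be the affine hull of their centers, and put
$$\theta_l=\max\{\mathrm{dist}(z,F_l),\sqrt s\}.$$
If $\theta_l>\sqrt s$, Lemma B.2(a) supplies a next ball with
$$\zeta_l:=\mathrm{dist}(x_{l+1},F_l)\ge\theta_l/2,\qquad|\pi_{l+1}(z)|\le10s\,\zeta_l/\theta_l.$$
The process stops at an index $k+1\le d+1$ with $\theta_{k+1}=\sqrt s$.

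Put $\lambda_1=1$, $\lambda_{l+1}=\theta_l/(2\zeta_l)\le1$, and $v_l=\lambda_l(x_l-z)$. Then $\lambda_l|\pi_l(z)|\le5s$. Computing volume as base times height gives
$$|v_1\wedge\dots\wedge v_k|\asymp\Theta:=\theta_1\cdots\theta_k.$$
For $y$ in any $K_{Q'}$, expanding $\pi_l(y)\ge-5s$ at $z$ gives
$$2v_l\cdot(y-z)\le10s+|y-z|^2.\tag{4.3}$$
The centroid inclusion makes this bound two-sided on $K_Q$:
$$|v_l\cdot(y-z)|\lesssim s\quad\text{and}\quad\lambda_l|\pi_l(y)|\lesssim s\qquad(y\in K_Q).\tag{4.4}$$

**First volume bound.** By (4.4), $\mathrm{vol}(K_Q)\lesssim s^{(d+k)/2}/\Theta$. Consider
$$D_Q=z+\tfrac12\mathrm{conv}(0,v_1,\dots,v_k)+B(0,\sqrt s),$$
whose volume is $\gtrsim\Theta s^{(d-k)/2}$. If $D_Q$ meets $D_{Q'}$, the difference $q=z'-z$ of the centroids can be written $\frac12(v-v')+e$. Here $v,v'$ lie in the respective convex hulls, and $|e|\le2\sqrt s$. Applying (4.3) at both centroids,
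$$|q|^2\le5s+\tfrac12|q|^2+2\sqrt s\,|q|,$$
so $|q|\lesssim\sqrt s$. The sets $D_Q$ therefore have bounded overlap, and they lie in a fixed bounded set. Thus
$$\mathrm{vol}(K_Q)\lesssim\mathrm{vol}(D_Q)\prod_{l\le k}\frac s{\theta_l^2},\qquad\sum_Q\mathrm{vol}(D_Q)\lesssim1.\tag{4.5}$$

**Second volume bound.** For $j\ge1$, let $\vartheta_j=(s^\gamma N^{1-j})^{1/d}$. Consider the tiles for which $\theta_j\le\vartheta_j$ for some $j\le k+1$. For such $j$ we have $\vartheta_j\ge\sqrt s$. By (4.4), every $y\in K_Q$ then satisfies
$$|\pi_{l+1}(y)-\pi_1(y)|\lesssim\vartheta_j\zeta_l\quad(l<j),\qquad\mathrm{dist}(y,F_j)\le2\vartheta_j.$$
There are at most $N^j$ choices for the first $j$ balls. By Lemma B.2(b), these sets $K_Q$ have total volume $\lesssim\sum_{j\le d+1}N^j\vartheta_j^d\lesssim Ns^\gamma$.

For every other tile, $\theta_j>\vartheta_j$ for all $j\le k+1$. In particular $\vartheta_{k+1}<\sqrt s$. Write $N=s^{-n}$ and $\chi=1-2\gamma/d>0$. Since $(\vartheta_j)$ decreases,
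$$\prod_{l\le k}\frac s{\theta_l^2}\le\prod_{j\ge1}\min\Big\{1,\frac s{\vartheta_j^2}\Big\}=s^\Sigma,\qquad\Sigma=\sum_{i\ge0}\Big(\chi-\frac{2ni}d\Big)_+.$$
The trapezoid bound for a convex function, followed by the arithmetic–geometric mean inequality, gives
$$n+\Sigma\ \ge\ n+\frac\chi2+\frac{\chi^2d}{4n}\ \ge\ \chi\Big(\sqrt d+\frac12\Big)=\gamma+\frac2{\sqrt d}+\frac3{2d}.$$
Hence $s^\Sigma\le Ns^\gamma$. By (4.5), the remaining sets $K_Q$ also have total volume $O(Ns^\gamma)$. This proves (4.2). ∎

## Appendix A. Missing proofs in Section 4

*Proof of the left inequality in Theorem 4.1(ii).* We keep the one-level notation. We may assume $s$ small, since otherwise $\mathcal N(Z,s)=O(1)$ and $V\gtrsim s^{-p}$. Set
$$\omega=s^{1/(6d+1)},\qquad\tau=\omega^{1/(24d+2p+1)}.$$

Run the proof of Proposition 2.3 with the $N(3s)$ balls of (4.1). For $d\ge6$, the last fraction in (2.9) is $O(\ell)$. The points set aside in Step 1, together with all types having $\ell\le\tau$, therefore have $s$-packing number
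$$\lesssim s^pV\,s^{2-d}\,\tau\ln^3(1/s).\tag{A.1}$$

Let $Z'$ be the set of remaining points. There $\ell>\tau\ge2\sqrt s$, so (2.7) applies and
$$|(z-x_a)\wedge(z-x_b)|\ge r^2\theta/10\gtrsim\tau^2.$$
Both $\zeta_1=|x_a-x_b|$ and the distance from $z$ to the line through $x_a,x_b$ are thus $\gtrsim\tau^2$. By Lemma B.2(a), there is a third ball $k$ whose center is at distance $\zeta_2\gtrsim\tau^2$ from that line, with $|\pi_k(z)|\lesssim s\zeta_2/\tau^2$. All three balls belong to a family of size $N'\lesssim s^p\tau^{-2p}V$, by (4.1).

We need the following estimate. Let $\psi\le1$ and $n\le3$. Suppose each $z\in T\subset Z$ has $n$ balls with $|z-x_i|\le2$, $|\pi_i(z)|\lesssim s/\psi$ and $|\bigwedge_i(z-x_i)|\gtrsim\psi$. Then
$$\mathcal N(T,s)\lesssim\psi^{-6d}s^{n-d}.\tag{A.2}$$
To prove it, split $T$ into $O(\psi^{-4d})$ classes in which $z$ and its $n$ centers vary by at most a small constant times $\psi$. For $z,z+q$ in a class, $\pi_i(z+q)\ge-2s$ gives $2(z-x_i)\cdot q\ge-O(s/\psi)-|q|^2$. Exchanging the two points gives the opposite bound for the nearby centers. Lemma B.1(b) thus applies with $h=O(s/\psi)$, and the class has $(s/\psi^2)$-packing number $O(s^{n-d})$. Passing to scale $s$ costs a factor $O(\psi^{-2d})$.

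With $n=2$ and $\psi=\tau^2$, (A.2) gives
$$\mathcal N(Z',s)\lesssim\tau^{-12d}s^{2-d}.\tag{A.3}$$
For the points at distance at least $\omega$ from the plane of their three centers, take $n=3$ and $\psi=\tau^4\omega$. Their packing number is $\lesssim(\tau^4\omega)^{-6d}s^{3-d}=\omega\tau^{-24d}s^{2-d}$.

Let $Z''$ be the rest of $Z'$. Apply Lemma B.2(b) to each triple of balls, with $t=O(s/\tau^2)$ and $\vartheta=2\omega$. The $s$-neighborhood of $Z''$ has volume $\lesssim N'^3(s/\tau^2)^2\omega^{d-2}$. Since $d-2\ge3$,
$$\mathcal N(Z'',s)\lesssim N'^3\omega^3\tau^{-4}s^{2-d}.$$
Take the geometric mean of this bound and (A.3), with weights $1/3$ and $2/3$. Adding the previous case, we obtain
$$\mathcal N(Z',s)\lesssim N'\omega\tau^{-24d}s^{2-d}\lesssim s^pV\,s^{2-d}\,\tau.$$
With (A.1), this yields $s^{-p}\mathcal N(Z,s)\lesssim Vs^{2-d}\tau\ln^3(1/s)$. Finally, $(6d+1)(24d+2p+1)\le175\,d(d+p)$. ∎

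*Proof of Proposition 4.2.* The first assertion follows from (1.1), since $S_{1/6}+c(\sqrt d)\lesssim S_{16}$ for polynomial costs. For the second, we use a standard hidden-bump argument.

Suppose that $A$ has the stated property with exponent $\kappa\ge0$. Fix $f$ with $\max f=0$, a target $\varepsilon$, and a level $h$ with $5h<\varepsilon_0/2$. The other levels contribute $O(V(f,\varepsilon))$ to (1.2). For $z\in Z_h$, define
$$f_z(x)=\min\big\{f(x),\max\{-9h,-|x-z|\}\big\},\qquad f_\varnothing=\min\{f,-9h\}.$$
These functions are $1$-Lipschitz. They differ by at most $9h$, and only on $B(z,9h)$. Every $5h$-maximizer of $f_z$ lies in that ball, because $f_z(z)\ge-2h$.

Query the points $x_t$ of Lemma 2.2 with accuracies $\max\{\alpha_t,h\}/2$, and query $z$ with accuracy $h/2$. Since $f_z\le f$, the certificate (3.1) for $f_z$ is at most $(\varepsilon+h)+3h\le5h$. Thus $V(f_z,5h)\lesssim V(f,\varepsilon)$. Consequently $A$ certifies every $f_z$ at target $5h$ within a common budget $\Lambda=O(h^{-\kappa}V(f,\varepsilon))$.

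Run $A$ with the exact values of $f_\varnothing$, for as long as its total cost is at most $\Lambda$. At most $\Lambda/c(9h)$ of these queries have $\alpha_t<9h$. If $\mathcal N(Z_h,18h)\ge\Lambda/c(9h)+2$, there are disjoint balls $B(z,9h)$ and $B(z',9h)$ containing no such query. The run is then legal for both $f_z$ and $f_{z'}$. It must reach a certificate of at most $5h$, with a recommendation lying in both balls, which is impossible.

Therefore $\mathcal N(Z_h,h)\,c(16h)\lesssim\Lambda+c(h)\lesssim\varepsilon^{-\kappa}V(f,\varepsilon)$. Summing over the levels gives $\kappa(d,p)\le\kappa$. ∎

## Appendix B. Useful lemmas

**Lemma B.1.** *Let $T\subset\mathbb R^d$ have diameter at most $D$, and let $h>0$.*

(a) *Let $P$ be the orthogonal projection onto an $m$-dimensional subspace. If $|q|\lesssim|Pq|+h$ for all $q\in T-T$, then $\mathcal N(T,h)\lesssim(1+D/h)^m$.*

(b) *There is $\delta_d>0$ with the following property. Let $v_1,\dots,v_k$ have norms at most $2$ and satisfy $|v_1\wedge\dots\wedge v_k|\ge\psi>0$. If $|v_l\cdot q|\le h+\delta_d\psi|q|$ for all $l$ and all $q\in T-T$, then $\mathcal N(T,h/\psi)\lesssim(1+D\psi/h)^{d-k}$.*

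*Proof.* (a) Cover $P(T)$ by $O((1+D/h)^m)$ sets of diameter $h$. Their preimages in $T$ have diameter $O(h)$.

(b) The least singular value of the matrix with rows $v_l$ is $\gtrsim\psi$. The component of $q$ in their span therefore has norm $\lesssim h/\psi+\delta_d|q|$. For small $\delta_d$, part (a) applies to the orthogonal complement. ∎

**Lemma B.2.** *Consider a family of balls $B(x_i,r_i)$, with $\pi_i(x)=|x-x_i|^2-r_i^2$.*

(a) *Suppose that $\pi_i(z)\ge-5s$ for all $i$. Let $F$ be an affine subspace with $\mathrm{dist}(z,F)\ge\vartheta>0$, and suppose the balls cover $B(z,5s/\vartheta)$. Then some ball $k$ meeting $B(z,5s/\vartheta)$ satisfies $\zeta:=\mathrm{dist}(x_k,F)\ge\vartheta/2$ and $|\pi_k(z)|\le10s\zeta/\vartheta$.*

(b) *Let $x_1,\dots,x_j$ be affinely independent. Let $F_l$ be the affine hull of the first $l$ of them, and put $\zeta_l=\mathrm{dist}(x_{l+1},F_l)$. Then*
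$$\mathrm{vol}\big\{y:\ |\pi_{l+1}(y)-\pi_1(y)|\le t\zeta_l\text{ for all }l<j,\ \ \mathrm{dist}(y,F_j)\le\vartheta\big\}\lesssim t^{j-1}\vartheta^{d+1-j}.$$

*Proof.* (a) Let $e$ be the unit vector pointing from the projection of $z$ on $F$ towards $z$. Put $t=5s/\vartheta$, and take a ball $k$ containing $z+te$. With $b=e\cdot(x_k-z)$, expanding $\pi_k(z+te)\le0$ gives $-t\vartheta\le\pi_k(z)\le2tb$. Hence $b\ge-\vartheta/2$, and $\zeta\ge b+\vartheta\ge\max\{\vartheta/2,b\}$. It follows that $|\pi_k(z)|\le2t\zeta$.

(b) The function $\pi_{l+1}-\pi_1$ is affine, with gradient $2(x_1-x_{l+1})$. On every translate of $F_j$, these $j-1$ functions have Jacobian $2^{j-1}\zeta_1\cdots\zeta_{j-1}$. Apply Fubini's theorem. ∎
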